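# Monotone Evolvability with Depreciation and Incremental Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant's model of evolvability asks which concepts can be acquired by random mutation and selection on accuracy alone. These are known to be the classes learnable from correlational statistical queries. However, the general constructions under this loss rely on steps that make the hypothesis worse, and it has been open whether such steps can be avoided. We show that they can. Over any fixed distribution, every evolvable class evolves *strictly monotonically*, from every starting point in a representation class chosen for the target accuracy. The algorithm runs in polynomial time given one unlabeled sample. The construction has a parallel in multi-stage strategic classification: every effort is followed by depreciation, and closely spaced thresholds keep a further profitable effort within reach of a myopic agent. If one representation class must serve all accuracies, only the first generation need ever lose performance. We characterize the properly learnable classes that remain strictly monotone in this setting, and show that the one loss is unavoidable in general.

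## 1 Introduction

An organism cannot be taken offline for retraining. When its environment changes, it must adapt from whatever state it is in, and a variant that does worse today gets no credit for what it might lead to. Valiant [1] modeled this as a restricted form of learning, in which a hypothesis mutates at random and the mutants are compared only by accuracy. Feldman [2] proved that this process can simulate any learner that uses correlational statistical queries (CSQs). The simulation exploits the fact that slightly harmful mutations may survive. This led to the question of *monotone* evolvability [3, 4]: what can be evolved if performance must never fall?

Two general results are known. Kanade, Valiant and Vaughan [4] showed that performance need never drop more than $\varepsilon$ below its initial value. Feldman [5] obtained monotonicity over a fixed distribution by replacing accuracy with the quadratic loss. Under Valiant's own loss, monotone algorithms were found only for special cases, such as conjunctions, singletons, and homogeneous halfspaces over symmetric distributions [6, Table 1]. The difficulty is that a simulation which stores a learner's transcript may be started with a wrong transcript, and erasing it costs performance.

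Our construction has a parallel in a different subject. Huang, Alkarmi and Liu [7] study a myopic agent facing a sequence of tests that promote, demote or abstain. An effort $a$ moves its attribute from $x$ to $\gamma(x+a)$, where $\gamma$ is a retention factor. Their *incremental thresholds* are placed so that the depreciated attribute never falls below the range in which effort pays. We build an analogous invariant for evolution. Our attribute is a function, and $\gamma$ keeps it inside a smooth convex body. An effort is profitable when its gain exceeds the depreciation it causes. These depreciation costs also predict the answers to a learner's queries, and a wrong prediction identifies a profitable effort. No transcript is stored.

Our contributions are the following.

1. We construct a set of hypotheses, closed under mutation, on which accuracy has no bad local optimum (Proposition 3.1).
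2. We deduce that, over any fixed distribution, evolvability implies strictly monotone evolvability when the representation class may depend on $\varepsilon$. With a counting oracle, this holds for every family of distributions (Theorem 4.1).
3. For a representation class common to all $\varepsilon$, we confine any loss to the first generation. Using a ladder with promotion and demotion, we also characterize strict monotonicity for properly learnable classes (Theorem 4.2).
4. We show that the first generation is a real exception, even for a class that is evolvable over all distributions (Theorem 4.3).

Appendix A discusses earlier work, and Appendices B and C contain the proofs.

## 2 Problem Formulation

We follow the presentation of Valiant's model in [4]. Throughout, $\varepsilon\le1/2$, and "polynomial" means polynomial in $n$ and $1/\varepsilon$.

**Instance.** Let $X=\{0,1\}^n$, let $\mathcal C$ be a class of functions $X\to\{\pm1\}$, and let $\mathcal D$ be a family of distributions on $X$. An instance is a pair $(f,D)\in\mathcal C\times\mathcal D$. A hypothesis is a randomized $\pm1$ classifier, given by a circuit and identified with its mean $h:X\to[-1,1]$. Its performance is
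$$\operatorname{Perf}(h)=\mathbb E_{x\sim D}[f(x)h(x)].$$
We call $\mathcal D$ *dominated* if there are a distribution $D_0$ and a polynomial $\Lambda$ such that $D\le\Lambda D_0$ for all $D\in\mathcal D$. Any single distribution is dominated.

**Agent.** An evolution algorithm has a class $R$ of representations of hypotheses. Given $r\in R$ and $\varepsilon$, it draws a neighborhood in $R$ of polynomial size that contains $r$. It also specifies a weight for each neighbor, a tolerance $t(r,\varepsilon)$, and a polynomial sample size. The tolerance and the normalized weights are at least inverse polynomial.

These computations, and the evaluation of $r$, take time polynomial in $n$, $1/\varepsilon$ and the length of $r$. A mutation adds at most polynomially many bits, and $R$ has a member of polynomial length. Algorithms may use polynomial advice that does not depend on the instance.

**Selective test.** All neighbors are scored on a fresh labeled sample. A neighbor is *beneficial* if its score exceeds that of $r$ by at least $t$. It is *neutral* if the two scores differ by less than $t$, and otherwise it is discarded.

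**Temporal dynamics.** The next representation is drawn, in proportion to weight, from the beneficial neighbors if there are any, and from the neutral ones if not. This defines $r_0,r_1,\dots$. The algorithm *evolves* $\mathcal C$ over $\mathcal D$ if there is a polynomial $T$ such that, for every instance and **every** $r_0\in R$, we have $\operatorname{Perf}(r_T)\ge1-\varepsilon$ with probability at least $1-\varepsilon$.

**Definition 2.1** ([3, 4]). Such an algorithm is *monotone* if, with probability at least $1-\varepsilon$, $\operatorname{Perf}(r_i)\ge\operatorname{Perf}(r_0)$ for all $i\le T$. It is *strictly monotone* if, with that probability, none of these generations lowers performance, and each one that starts below $1-\varepsilon$ gains at least a fixed inverse polynomial.

We call the representation class *tailored* if it may depend on $\varepsilon$, and *common* otherwise. The formal definitions in [4, 6] use a common class. The monotone algorithm for conjunctions in [4] uses a tailored one, namely conjunctions of length $O(\log(1/\varepsilon))$. We treat both.

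**Learner.** A CSQ learner submits functions $g:X\to[-1,1]$ and receives $\operatorname{Perf}(g)$ to within an inverse polynomial tolerance $\tau$. It runs in randomized polynomial time. Against every valid oracle, it outputs a hypothesis of performance at least $1-\varepsilon$ with probability at least $1/2$. Its queries and output may be taken to be deterministic circuits with dyadic values, by averaging over polynomially many fixed seeds.

**Fact 2.1** ([2]). *$\mathcal C$ is evolvable over $\mathcal D$ if and only if it has a CSQ learner over $\mathcal D$.*

## 3 The Agent's Step and State Reduction

This section constructs a finite set of attributes from each of which the agent can make progress.

Fix $\kappa\in\{1/2,1/4,\dots\}$ and a CSQ learner $\mathcal A$ that reaches performance $1-\kappa/8$. We may assume that its tolerance $\tau\le\kappa$ is a power of two. After clocking it, we may also assume that, on arbitrary answers, it makes exactly $q\ge1$ queries, and that its queries and output have $\ell$-bit descriptions. Write $\lfloor y\rfloor_2$ for the largest power of two not exceeding $y$, and set
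$$p=\frac{8(n+1)}{\kappa},\quad \beta=\frac{\tau}{64},\quad \eta=\Big\lfloor\frac{\tau}{64p}\Big\rfloor_2,\quad \delta=\frac{\eta\tau}{128},\quad \omega=\Big\lfloor\frac{\beta\delta^2}{n+4}\Big\rfloor_2 .$$

### 3.1 Admissible states

The agent carries an *inherited hypothesis* $h_0$, whose random output on $x$ is denoted by $b\in\{\pm1\}$. A *term* is either $\pm g(x)$ for an $\ell$-bit circuit $g:X\to[-1,1]$, or the function $b$. A multiset $S$ of terms has *attribute* and *mass*
$$F_S=\omega\sum_{g\in S}g,\qquad W_S=\omega|S|.$$
The state $(h_0,S)$ represents the classifier that draws $b$ and then outputs a sign whose mean is $F_S(x,b)$, clipped to $[-1,1]$.

Fix a *reference set* $X_0\subseteq X$ and put $Z_0=X_0\times\{\pm1\}$. Let $\|F\|=\big(\sum_{z\in Z_0}F(z)^p\big)^{1/p}$, noting that $p$ is even.

**Definition 3.1.** $S$ is *admissible* if $N(S):=\big(\|F_S\|^2+\beta^2W_S^2\big)^{1/2}\le1$.

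The first summand is a smooth substitute for the constraint $|F_S|\le1$. The second limits $S$ to $1/(\beta\omega)$ terms, however long the process runs.

Write $\nu(F)=\mathbb E[f(x)F(x,b)]$. We call $X_0$ *good* if
$$|\operatorname{Perf}(h_0,S)-\nu(F_S)|\le\delta \tag{1}$$
for every instance, every $h_0$ and every admissible $S$.

**Lemma 3.1.** *The set $X_0=X$ is always good. If $\mathcal D$ is dominated, a sample from $D_0$ of size polynomial in $n$ and $1/\kappa$ is good with probability at least $1-2^{-n}$.*

### 3.2 A sequence of tests: incremental thresholds

For $F=F_S$, define the *unit cost* of a function $g$ by
$$J(g)=\|F\|^{2-p}\sum_{z\in Z_0}F(z)^{p-1}g(z),$$
with $J=0$ if $\|F\|=0$. The *thresholds* are the multiples of $\tau/4$ in $[-2,2]$.

> **Algorithm 1: One proposal from an admissible $S$.**
>
> 1. Choose a threshold $\mu$ uniformly.
> 2. Run $\mathcal A$, answering each query $g$ with a deterministic approximation of $\mu J(g)$ to within $\tau/8$. Call its output $g^*$.
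> 3. *Effort.* Let $g$ be a uniformly chosen query of this run, with a random sign. Add $\eta/\omega$ copies of $g$ to $S$, obtaining $S^+$.
> 4. *Depreciation.* Compute a dyadic $u\in[J(g)+\tau/16,\ J(g)+\tau/8]$ and put $\gamma=1-\eta u$. If $\gamma\le1$, delete each term of $S^+$ independently with probability $1-\gamma$. Otherwise duplicate each independently with probability $\gamma-1$.
> 5. Let $S'$ be the result if it is admissible, and let $S'=S$ if not. Return $S'$ and $g^*$.

In expectation, steps 3 and 4 perform the update $F\mapsto\gamma(F+\eta g)$. Unlike in [7], the retention factor depends on the effort, and it can exceed one when the unit cost is negative.

**Proposition 3.1.** *Let $X_0$ be good. For every instance, every $h_0$ and every admissible $S$, with probability at least $\tau/(136q)$,*
$$\operatorname{Perf}(h_0,S')\ge\operatorname{Perf}(h_0,S)+\delta\qquad\text{or}\qquad\operatorname{Perf}(g^*)\ge1-\kappa/8 .$$

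To see why, let $\lambda=\nu(F)$. An effort along $g$ earns $\eta\,\nu(g)$ and loses about $\eta\lambda J(g)$ to depreciation. If neither $g$ nor $-g$ is profitable, then $\nu(g)\approx\lambda J(g)$. The agent does not know $\lambda$, but some threshold is close to it. At that threshold, either a query yields a profitable effort, or all the answers given to the learner are valid.

## 4 Sustaining Improvement in the Long Term

We now iterate this step, first with tailored representations and then with a common class.

### 4.1 Analysis with a tailored class

**Theorem 4.1.** *Let $\mathcal C$ be evolvable over a dominated family $\mathcal D$.*

*(a) $\mathcal C$ is strictly monotonically evolvable over $\mathcal D$ with a tailored representation class.*

*(b) $\mathcal C$ is evolvable over $\mathcal D$ with a common class containing every hypothesis, with the following guarantee. With probability at least $1-\varepsilon$, the first generation loses at most $\varepsilon/4$, and all later generations satisfy the conditions of strict monotonicity.*

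*The only advice added to the CSQ learner is an unlabeled sample from $D_0$. For an arbitrary family $\mathcal D$, both parts hold with a $\#\mathrm P$ oracle in place of this advice.*

Over a fixed distribution, general statistical queries reduce to CSQs given an unlabeled sample [9]. The theorem therefore covers every class efficiently learnable from statistical queries, including decision lists [10] and arbitrary halfspaces [11]. Part (a) gives the monotonicity of [5] under Valiant's original loss. Part (b) strengthens the guarantee of [4], which allows losses throughout the run.

### 4.2 Analysis with a common class

A common class must contain arbitrarily good approximations of every concept, and any of them may be the starting point. This suggests the following condition, in which concepts are given by polynomial-size circuits.

**Definition 4.1.** $\mathcal C$ is *escapable* over $D$ if there are an inverse polynomial $\Delta$ and a randomized polynomial-time algorithm with the following property. Given $c\in\mathcal C$ and $\varepsilon$, it outputs a hypothesis $h$. For every target $f\in\mathcal C$ with $\operatorname{Perf}(c)\le1-\varepsilon$, we have $\operatorname{Perf}(h)\ge\operatorname{Perf}(c)+\Delta$ with probability at least $\Delta$.

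We call a learner *proper* if its output always belongs to $\mathcal C$.

**Theorem 4.2.** *Let $D$ be efficiently samplable, and let $\mathcal C$ have a proper CSQ learner over $D$. Then $\mathcal C$ is strictly monotonically evolvable over $D$ with a common class if and only if it is escapable over $D$.*

Thus the only possible obstruction is a concept that is itself a local optimum. The proof arranges copies of the construction of Section 3 in a ladder of increasing precision. The agent stays at its level after a profitable effort and is promoted when the learner succeeds. It is demoted, at a profit, when its level is too fine for progress to be visible at accuracy $\varepsilon$.

The last result shows that the obstruction occurs. Let $m$ be the largest integer with $\binom m2\le n$, and read the first $\binom m2$ bits of a string as a tournament on $m$ vertices. For $a\in X$, put $f_a(x)=-1$ if $x\oplus a$ has a sink, and $f_a(x)=+1$ otherwise. Let $\mathcal C_{\rm sink}$ consist of these functions, which come from [12], and the constant $-1$.

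**Theorem 4.3.** *With a common representation class, the following hold, and the impossibility claims allow unlimited running time.*

*(a) Conjunctions of variables are not monotonically evolvable over the uniform distribution.*

*(b) $\mathcal C_{\rm sink}$ is evolvable over the family of all distributions, but not monotonically.*

Hence the exception in Theorem 4.1(b) cannot be removed. Part (a) also shows that the known monotone algorithm for conjunctions needs its tailored class.

## 5 Conclusion and Limitation

Depreciation keeps a hypothesis on a smooth body, where its position suffices to answer a learner's queries or to expose a profitable effort. As a result, monotonicity does not reduce what can be evolved over a fixed distribution once the target accuracy is set.

Our algorithms use randomized hypotheses and a built-in unlabeled sample, and their polynomial bounds are large. For families that are not dominated, the samples, neighborhoods and generations remain polynomial, but we do not remove the counting oracle. The characterization in Theorem 4.2 concerns strict monotonicity and assumes a proper learner.

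## Appendix A. Related Works

**Evolvability.** The model is due to Valiant [1]. Feldman characterized it by CSQs [2] and proved it robust to many changes of definition [3]. A recent lower bound through this characterization is [14].

**Monotonicity.** Losses can be avoided if the process starts from a prescribed state [6, footnote 2], so arbitrary initialization is the heart of the problem. Under the quadratic loss, monotone algorithms are known for decision lists over the uniform distribution [13], for large-margin halfspaces [6], and for all classes learnable from statistical queries over a fixed distribution [5]. The last result is the closest to ours. From it we take the idea of running a learner on invented answers and using an invalid answer as a direction of improvement. There the curvature of the loss makes the direction profitable. Accuracy is linear, so we obtain curvature from the set of admissible states.

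**Multi-stage strategic classification.** Effort followed by depreciation, incremental thresholds, and levels with promotion and demotion have counterparts in [7]; see also [8]. We use their terminology but none of their theorems.

**Other borrowed tools.** The map $J$ is the link function of the $p$-norm algorithms [15], and step 4 of Algorithm 1 is a form of Maurey's sampling argument. Lemma C.1 is a variant of [4, Lemma 5]. Splitting a hypothesis into a main part and a small working part also appears in [4]. The entropy argument for the sink function follows [12].

## Appendix B. Supplementaries of Section 3

### B.1 Auxiliary Lemmas

Put $L=1+\kappa/8$. Since $|Z_0|^{1/p}\le2^{\kappa/8}\le L$, every function $G$ satisfies $\|G\|\le L\max|G|$. For admissible $S$ and any term $g$, Hölder's inequality gives $|J(g)|\le\|F\|\,\|g\|\le L$.

**Lemma B.1.** $\|F+G\|^2\le\|F\|^2+2J(G)+(p-1)\|G\|^2$.

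*Proof.* Let $\phi(s)=\|F+sG\|^2$, so that $\phi'(0)=2J(G)$. Where $V=F+sG$ has nonzero norm,
$$\phi''=2(2-p)\|V\|^{2-2p}\Big(\sum V^{p-1}G\Big)^2+2(p-1)\|V\|^{2-p}\sum V^{p-2}G^2 .$$
The first summand is nonpositive, and the second is at most $2(p-1)\|G\|^2$ by Hölder's inequality. If $\|F+s_0G\|=0$ for some $s_0$, then $\phi(s)=(s-s_0)^2\|G\|^2$, and the same bound on $\phi''$ holds. Taylor's theorem finishes the proof. ∎

**Lemma B.2.** *For a term $g$, let $\operatorname{Seed}(g)$ consist of $(1-\kappa/4)/\omega$ copies of $g$. It is admissible, and its performance is $(1-\kappa/4)\nu(g)$.*

*Proof.* We have $N\le(1-\kappa/4)(L+\beta)\le(1-\kappa/4)(1+\kappa/4)\le1$, and no clipping occurs. ∎

**Lemma B.3.** *Let $X_0$ be good, let $S$ be admissible, and put $\lambda=\nu(F_S)$. If the term chosen in step 3 satisfies $\nu(g)-\lambda J(g)\ge\tau/2$, then with probability at least $1/2$ the multiset $S'$ gains at least $\delta$ in performance.*

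*Proof.* By (1), $|\lambda|\le2$. Lemma B.1 and $\beta W_S\le1$ give
$$N(S^+)^2\le1+2\eta J(g)+2\beta\eta+2p\eta^2 .$$
Hence $N(S^+)\le1+\eta v$, where $v=J(g)+\tau/32$. We have $u-v\ge\tau/32$, $|u|,|v|\le3/2$ and $\eta\le\tau/2048$. Therefore
$$\gamma N(S^+)\le1-\frac{\eta\tau}{32}+\frac94\eta^2\le1-\frac{\eta\tau}{64}=1-2\delta. \tag{2}$$
Since $|u-J(g)|\le\tau/8$, we also have
$$\gamma\,\nu(F_{S^+})-\lambda=\eta\big(\nu(g)-u\lambda\big)-\eta^2u\,\nu(g)\ge\frac{\eta\tau}{4}-\frac32\eta^2\ge16\delta. \tag{3}$$

Let $\tilde S$ be the result of step 4. Each value of $F_{\tilde S}$, and the mass $W_{\tilde S}$, is a sum of $|S^+|\le2/(\beta\omega)$ independent variables, each confined to an interval of length $\omega$. Its mean is $\gamma$ times the corresponding quantity for $S^+$. By Hoeffding's inequality, it deviates from this mean by more than $\delta$ with probability at most $2e^{-\beta\delta^2/\omega}\le2e^{-n-4}$. There are at most $2^{n+2}$ such quantities, so with probability at least $1/2$ none deviates.

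On this event, (2) and the triangle inequality give $N(\tilde S)\le1-2\delta+(L+\beta)\delta\le1$. Thus $S'=\tilde S$. By (3), $\nu(F_{S'})\ge\lambda+15\delta$. Applying (1) to $S$ and $S'$ leaves a gain of at least $13\delta$. ∎

### B.2 Proof of Lemma 3.1

An admissible $S$ has $|F_S|\le1$ on $Z_0$ and $|F_S|\le1/\beta$ everywhere. If $X_0=X$, nothing is clipped and (1) holds.

In general, let $O_S=\{x:\max_b|F_S(x,b)|>1\}$. There are at most $2^B$ multisets with at most $1/(\beta\omega)$ terms, where $B=(\ell+2)/(\beta\omega)$. Draw $\lceil\Lambda(B+n)/(\beta\delta)\rceil$ points from $D_0$. Except with probability $2^Be^{-B-n}\le2^{-n}$, they meet every such $O_S$ with $D_0(O_S)>\beta\delta/\Lambda$.

If $S$ is admissible, then $O_S$ misses $X_0$. Hence $D(O_S)\le\beta\delta$ for all $D\in\mathcal D$, and clipping changes the performance by at most $\delta$. ∎

### B.3 Proof of Proposition 3.1

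Put $\lambda=\nu(F_S)$ and $e(g)=\nu(g)-\lambda J(g)$. With probability at least $\tau/17$, step 1 chooses $\mu$ with $|\mu-\lambda|\le\tau/8$. Fix such a $\mu$. The answer to a query $g$ is then within $\tau/8+L\tau/8\le\tau/2$ of $\lambda J(g)$. It is therefore valid whenever $|e(g)|\le\tau/2$.

Consider the oracle that gives this answer when $|e(g)|\le\tau/2$, and some fixed valid answer otherwise. This oracle is valid, so $\mathcal A$ succeeds against it for at least half of its coin sequences. For each such sequence, one of two cases holds.

- Every query in step 2 has $|e(g)|\le\tau/2$. Then step 2 coincides with the successful run, and $\operatorname{Perf}(g^*)\ge1-\kappa/8$.
- Some query has $|e(g)|>\tau/2$. Since $e(-g)=-e(g)$, step 3 chooses a term with $e>\tau/2$ with probability at least $1/(2q)$. Lemma B.3 then applies.

The total probability is at least $\frac{\tau}{17}\cdot\frac12\cdot\frac1{2q}\cdot\frac12=\frac{\tau}{136q}$. ∎

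## Appendix C. Supplementaries of Section 4

### C.1 Auxiliary Lemmas

**Lemma C.1.** *Suppose an efficient randomized proposal maps a class $R'$ into itself. Suppose that, whenever $\operatorname{Perf}(r)<1-\varepsilon$, it gains at least $\Gamma$ with probability at least $\pi$, where $\Gamma$ and $\pi$ are inverse polynomial. Then it yields a strictly monotone algorithm on $R'$ that fails with probability at most $3\varepsilon/4$.*

*Proof.* Put $T=\lceil8/\Gamma\rceil+2$ and $M=\lceil\pi^{-1}\ln(4T/\varepsilon)\rceil$. The neighborhood consists of $r$, with weight 1, and $M$ independent proposals, each with weight $\varepsilon/(4TM)$. Set $t=\Gamma/2$. With a suitable polynomial sample size, each of the following has probability at most $\varepsilon/(4T)$ in a given generation:

- some score differs from the true performance by more than $\Gamma/8$;
- $\operatorname{Perf}(r)<1-\varepsilon$ and no proposal gains $\Gamma$;
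- a neutral neighbor other than $r$ is selected.

Suppose none of these occurs. Every beneficial neighbor then gains at least $\Gamma/4$, and one exists whenever $\operatorname{Perf}(r)<1-\varepsilon$. If none exists, the state stays at $r$. Since performance lies in $[-1,1]$, it reaches $1-\varepsilon$ within $T-1$ generations and never falls. ∎

For the lower bounds, let $U$ be the uniform distribution on $X$. For a hypothesis $h$, put $\varphi=(1+h)/2$ and $\alpha(h)=\mathbb E_U\varphi$. Then
$$\operatorname{Perf}(h)-\operatorname{Perf}(-1)=2\,\mathbb E_D[f\varphi]. \tag{4}$$

**Lemma C.2.** *Fix $n$ and $\varepsilon\le1/8$. Let $Q\ge1/\varepsilon$ bound an algorithm's number of generations, neighborhood size and sample size, and put $\alpha_0=1/(100Q^3)$. Suppose $R$ contains $r_0$ with $\alpha(r_0)\le\alpha_0/200$. Suppose also that there is a random instance $(f,D)$ such that:*

*(i) the average of $D$ is $U$, and $\operatorname{Perf}(-1)\le1-2\varepsilon$ always;*

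*(ii) each fixed $h$ with $\alpha(h)>\alpha_0$ satisfies $\operatorname{Perf}(h)\le\operatorname{Perf}(-1)-\alpha(h)$, except with probability $1/(100Q^2)$.*

*Then the algorithm does not evolve these instances monotonically.*

*Proof.* Call $h$ *near* if $\alpha(h)\le\alpha_0$, and *far* otherwise. Implement selection by giving each neighbor an independent exponential clock whose rate is its weight, and choosing the first eligible neighbor to ring.

Define a *blind run* from $r_0$ that always moves to the first near neighbor to ring. It is independent of the instance. Couple the real run to it by using the same neighborhoods and clocks for as long as the two runs agree. By (i), each sample point is uniform conditionally on the blind run. Each of the following events has probability at most $1/100$.

1. Some far neighbor in the blind run violates the inequality in (ii). There are at most $Q^2$ neighbors.
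2. Some near neighbor in the blind run outputs $+1$ on a sample point. This has probability at most $Q^3\alpha_0$.
3. $\operatorname{Perf}(r_0)<\operatorname{Perf}(-1)-\alpha_0$. This follows from (4) and Markov's inequality.
4. The final hypothesis of the blind run has performance at least $1-\varepsilon$. By the same argument, this has probability at most $2\alpha_0/\varepsilon$.

Suppose none occurs. While the runs agree, all near neighbors have the same score as their parent, so they are neutral. The real run therefore follows the blind run until it selects a far neighbor. If it selects one, its performance falls below $\operatorname{Perf}(r_0)$. If it never does, it ends below $1-\varepsilon$.

So on some instance the run is both monotone and successful with probability at most $4/100$. Definition 2.1 requires at least $1-2\varepsilon$. ∎

We also use two published facts. Below, $\operatorname{KL}$ denotes divergence from the uniform distribution.

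**Fact C.1** (Shearer's inequality [16]). *If each coordinate lies in at most $d$ of the sets $E_1,E_2,\dots$, then the marginals of any distribution $P$ on $X$ satisfy $\sum_j\operatorname{KL}(P_{E_j})\le d\operatorname{KL}(P)$.*

**Fact C.2** (optimization over the theta body [17, Chapter 9]). *Given a graph, a rational linear objective and $\zeta>0$, one can find in polynomial time a nonnegative vector, indexed by the vertices, whose sum on every clique is at most 1. Its objective value is at least that of the indicator of every independent set, minus $\zeta$.*

### C.2 Proof of Theorem 4.1

By Fact 2.1, $\mathcal C$ has a CSQ learner. Apply Section 3 with $\kappa=\lfloor\varepsilon\rfloor_2$ and a good reference set from Lemma 3.1.

Algorithm 1 uses $X_0$ only through the rational sums $\sum F^p$ and $\sum F^{p-1}g$. Given these, $J(g)$ can be approximated efficiently. Admissibility is decided exactly by checking that $\beta W_S\le1$ and $\sum F_S^p\le(1-\beta^2W_S^2)^{p/2}$. For dominated $\mathcal D$, the sums have polynomially many terms. For $X_0=X$, they are differences of $\#\mathrm P$ functions once denominators are cleared.

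**(a)** Let $R_\kappa$ be the set of states $(h_0,S)$ with $S$ admissible. Run Algorithm 1, and propose $(h_0,S')$ or $(h_0,\operatorname{Seed}(g^*))$ with equal probability. Both always lie in $R_\kappa$.

If $\operatorname{Perf}(g^*)\ge1-\kappa/8$, the second candidate has performance at least $1-\kappa/2$. It then gains at least $\kappa/2\ge\delta$ over any state below $1-\varepsilon$. By Proposition 3.1, Lemma C.1 applies with $\Gamma=\delta$ and $\pi=\tau/(272q)$. Since $h_0$ never changes, fixing it to a constant gives a class whose members all have polynomial length.

**(b)** Let $R$ contain all hypotheses and all the classes $R_\kappa$, with each state labeled by its $\kappa$. On the class $R_\kappa$ for the current $\varepsilon$, act as in (a).

Any other $r$ has two neighbors: itself, with weight $\varepsilon/8$, and $r^+=(r,\operatorname{Seed}(b))\in R_\kappa$, with weight 1. Use tolerance $\kappa$ and the sample size of (a). By Lemma B.2, $\operatorname{Perf}(r^+)=(1-\kappa/4)\operatorname{Perf}(r)$. When both scores are accurate to $\delta/8$, the neighbor $r^+$ is neutral.

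Hence $r_1=r^+$ except with probability $\varepsilon/4$, and the loss is at most $\kappa/4$. The analysis of (a) covers the remaining $T-1$ generations. ∎

### C.3 Proof of Theorem 4.2

**Necessity.** Take a strictly monotone algorithm with a common class. Let $\Gamma$ be its guaranteed gain at accuracy $\varepsilon/2$, and put $\zeta=\min\{\varepsilon/4,\Gamma/2\}$.

Given $c$, simulate the algorithm with target $c$ and accuracy $\zeta$, starting from a fixed short representation. With probability at least $1/2$, this yields $r\in R$ with $\mathbb E_D|r-c|\le\zeta$. Output a uniformly random neighbor of $r$ for accuracy $\varepsilon/2$.

If a target has $\operatorname{Perf}(c)\le1-\varepsilon$, then $\operatorname{Perf}(r)<1-\varepsilon/2$. With probability at least $1/2$, some neighbor therefore has performance at least $\operatorname{Perf}(r)+\Gamma\ge\operatorname{Perf}(c)+\Gamma/2$. The neighborhood has polynomial size, so $\mathcal C$ is escapable.

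**Sufficiency.** For each *level* $\rho\in\{1/2,1/4,\dots\}$, fix the construction of Section 3 with $\kappa=\rho^2$, the proper learner and a good reference set. Let $R$ consist of the triples $r=(\rho,c,h)$ with $c\in\mathcal C$ and $h=(h_0,S)\in R_{\rho^2}$. Such a triple represents
$$(1-\rho)\,c+\rho(1-\rho)\,h .$$
This class does not depend on $\varepsilon$, and
$$\operatorname{Perf}(r)\le1-\rho^2,\qquad|\operatorname{Perf}(r)-\operatorname{Perf}(c)|\le2\rho. \tag{5}$$

Given $\varepsilon$, take the escape algorithm for accuracy $\varepsilon/2$. We may assume that its parameter $\Delta\le\varepsilon$ is a power of two. Put $\rho_0=\Delta^2/32$ and $\rho_1=\Delta/4$.

*Case $\rho\ge\rho_0$: stay or be promoted.* Run Algorithm 1 on $S$. With equal probability, propose
$$(\rho,\,c,\,(h_0,S'))\qquad\text{or}\qquad(\rho^2/4,\,g^*,\,(h_0,\emptyset)).$$
Both lie in $R$, because the learner is proper. Under the first alternative of Proposition 3.1, the first candidate gains at least $\rho\delta/2$. Under the second alternative, the second candidate has performance at least $(1-\rho^2/4)(1-\rho^2/8)\ge1-\rho^2/2$. By (5), it then gains at least $\rho^2/2$.

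*Case $\rho<\rho_0$: be demoted.* Run the escape algorithm on $c$ to obtain $h_1$, and propose $r'=(\rho_1,c,(h_1,\operatorname{Seed}(b)))$. Suppose $\operatorname{Perf}(r)<1-\varepsilon$. Then (5) gives $\operatorname{Perf}(c)\le1-\varepsilon/2$. With probability at least $\Delta$,
$$\operatorname{Perf}(r')\ge(1-\rho_1)\operatorname{Perf}(c)+\rho_1\big(\operatorname{Perf}(h_1)-2\rho_1\big)\ge\operatorname{Perf}(c)+\frac{\Delta^2}{8}\ge\operatorname{Perf}(r)+\frac{\Delta^2}{16}.$$

Algorithm 1 is run only at levels $\rho\ge\rho_0$. The time and advice are therefore polynomial, and all gains and success probabilities are inverse polynomial. Lemma C.1 completes the proof. ∎

### C.4 Proof of Theorem 4.3

In either part, suppose that a monotone algorithm exists. Choose an integer $K\ge1$ such that $Q=(n/\varepsilon)^K$ bounds its resources. We will take $\varepsilon$ constant and $n$ large.

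Both classes contain a concept $c$ with $\alpha(c)\le2^{-n}$. Evolving toward $c$ over $U$ with accuracy $\alpha_0/200$ shows that the common class contains $r_0$ with $\alpha(r_0)\le\alpha_0/400+2^{-n}\le\alpha_0/200$.

It remains to supply the random instance for Lemma C.2. Fix $h$ with $\alpha=\alpha(h)>\alpha_0$, and let $P$ have density $\varphi/\alpha$ with respect to $U$. Then $\operatorname{KL}(P)\le\ln(1/\alpha)$.

**Part (a).** Put $k=2K+1$, $\varepsilon=8^{-k}$ and $D=U$. Form $\lfloor n/3\rfloor$ disjoint triples of variables. Let $f$ be the conjunction of the variables in $k$ independently and uniformly chosen triples. Condition (i) holds because $\Pr[f=1]\ge\varepsilon$.

Call a triple *heavy* if it equals $111$ with $P$-probability greater than $1/4$. By Pinsker's inequality, its marginal has divergence at least $1/32$. By Fact C.1, at most $32\ln(1/\alpha_0)$ triples are heavy. All $k$ chosen triples are therefore heavy with probability $O\big((n^{-1}\log n)^{2K+1}\big)$, which is below $1/(100Q^2)$ for large $n$.

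Otherwise $P(f=1)\le1/4$, and (4) gives $\operatorname{Perf}(h)-\operatorname{Perf}(-1)\le-\alpha$. This is condition (ii).

**Part (b), impossibility.** Let $E_v$ be the set of edges at vertex $v$. A *cell* is a subcube that fixes exactly the coordinates in some $E_v$. A tournament has at most one sink, so $\{f_a=-1\}$ is a disjoint union of cells $A_v(a)$, one for each vertex.

Choose $a$ uniformly and put
$$D=\frac1{10}\,U+\frac9{10m}\sum_v\operatorname{Unif}(A_v(a)).$$
Condition (i) holds with $\varepsilon=1/11$ for large $m$. Let $\bar\varphi(a)$ be the average over $v$ of the mean of $\varphi$ on $A_v(a)$. If $\bar\varphi(a)\ge2\alpha/3$, then the right side of (4) is at most $2(\alpha/10-3\alpha/5)=-\alpha$.

Let $\sigma$ be the density of the set of remaining $a$, and suppose $\sigma>0$. Let $\psi_v$ be the density of the marginal $P_{E_v}$. Let $\chi_v$ be the density of the pattern fixed by $A_v(a)$, for $a$ uniform in that set. This pattern is a fixed translate of the restriction of $a$ to $E_v$. With expectations under the uniform distribution,
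$$\mathbb E[\psi_v\chi_v]\ge\big(\mathbb E\sqrt{\psi_v\chi_v}\big)^2\ge1-\mathbb E\big(\sqrt{\psi_v}-\sqrt{\chi_v}\big)^2\ge1-2\operatorname{KL}(\psi_v)-2\operatorname{KL}(\chi_v).$$
The last step uses $\mathbb E(\sqrt\psi-1)^2\le\operatorname{KL}(\psi)$.

The average of the left side over $v$ is the mean of $\bar\varphi(a)/\alpha$ over that set, which is less than $2/3$. Fact C.1 with $d=2$ now gives
$$\frac23>1-\frac4m\ln\frac1{\alpha\sigma}.$$
Thus $\sigma<e^{-m/12}/\alpha_0$, which proves condition (ii) for large $n$.

**Part (b), evolvability.** By Fact 2.1, it suffices to give a CSQ learner for all distributions. First query the constant $-1$ with tolerance $\varepsilon/4$, and output it if the answer is at least $1-\varepsilon/2$. Otherwise the target is some $f_a$. Put $\theta=\varepsilon/(8m)$.

*Finding the cells.* For each $v$, repeat the following $\lceil32\theta^{-1}\ln(2m)\rceil$ times.

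1. Draw a pairwise independent hash function of the coordinates in $E_v$, with range size in $[8/\theta,16/\theta]$. Let $H\subseteq X$ be its zero set.
2. For each $e\in E_v$, query the indicators of $H\cap\{x_e=0\}$ and $H\cap\{x_e=1\}$ with tolerance $\theta/8$. Record the bit with the smaller answer.
3. Add the cell defined by the recorded bits to a list $\mathcal L$.

Suppose $D(A_v(a))\ge\theta$. By pairwise independence and Markov's inequality, a repetition has $A_v(a)\subseteq H$ and $D(H\setminus A_v(a))\le\theta/4$ with probability at least $\theta/32$. Each correct bit then receives an answer of at most $-5\theta/8$, and each wrong bit receives at least $-3\theta/8$. Hence, with probability at least $1/2$, the list contains every target cell of mass at least $\theta$.

*Combining the cells.* Join two distinct cells of $\mathcal L$ if they intersect. For $y\in[0,1]^{\mathcal L}$, put
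$$h_y=1-2\sum_{A\in\mathcal L}y_A\mathbf 1_A .$$
The target cells in $\mathcal L$ form an independent set. Its indicator $y^\circ$ satisfies $\operatorname{Perf}(h_{y^\circ})\ge1-2m\theta=1-\varepsilon/4$.

Query each $\mathbf 1_A$ with tolerance $\varepsilon/(16|\mathcal L|)$. This determines the linear part of $y\mapsto\mathbb E[fh_y]$ to within $\varepsilon/8$ on $[0,1]^{\mathcal L}$. Apply Fact C.2 to this estimate with $\zeta=\varepsilon/4$, obtaining $y$.

The cells that contain a given point form a clique, so $h_y$ takes values in $[-1,1]$. Finally,
$$\operatorname{Perf}(h_y)\ge\operatorname{Perf}(h_{y^\circ})-2\cdot\frac\varepsilon8-\frac\varepsilon4\ge1-\varepsilon. \qquad ∎$$
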